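\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}

\title{Stopping Lossless Systems with Gyroscopic Interconnections:
Exact and Permanent Absorption at Bounded Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constant gyroscopic coupling between two identical oscillators can empty one of them after an impulse, but only at special resonances, and the energy then returns. We ask whether a conservative absorber with finitely many degrees of freedom can take all the energy and keep it.

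The plant is a known smooth lossless system, which may be nonlinear and underactuated. Its energy is proper, with a unique and nondegenerate global minimum at which the linearisation is controllable. The absorber consists of free masses that start exactly at rest in a prescribed position. It is attached through a constant gyrator, and its only internal forces are smooth, position-dependent gyroscopic forces that derive from a Lagrangian.

We prove that, for any given energy bound, such an absorber can bring every plant state within the bound to rest in finite time, and keep it there, if and only if dashpots on the same ports would do so asymptotically. All the energy ends up in a single mass.

For a uniformly observable plant with $\nu$ states and $p$ ports, $2\nu+5p+6$ masses suffice and at least $(\nu+1)/2$ are necessary. The coupling cannot be analytic, and the stopping time must diverge as the initial energy tends to zero.
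\end{abstract}

\section{Introduction}
Gyroscopic forces do no work. Controlled Lagrangians and interconnection-and-damping assignment use them to move energy within a system, and rely on damping to remove it \cite{Bloch,Ortega}. This division of labour raises the question of how much the interconnection can achieve alone.

Juchem and Loccufier \cite{JL} studied this question for
\begin{equation}\label{eq:JL}
\ddot q+n\dot z+q=0,\qquad \ddot z-n\dot q+z=0,
\end{equation}
with an impulse applied to the host $q$. When the modal frequencies have the reduced ratio $\tau/\sigma$, they showed that the host energy reaches zero precisely if $\tau-\sigma\equiv2\pmod 4$. They also formulated two design goals: absorption, which takes energy out of a subsystem, and containment, which keeps energy in one. In \eqref{eq:JL}, complete absorption needs a resonant gain and lasts only for an instant.

In this paper we keep the constant gyrator of \eqref{eq:JL}, remove the absorber spring, and add free masses that interact through position-dependent gyroscopic forces. For a mechanical plant, the closed loop remains an autonomous Lagrangian system. We consider known lossless plants with a proper energy, a unique nondegenerate global minimum and a controllable linearisation. We show that, below any given energy bound, every such plant that dashpots stabilise asymptotically can be stopped exactly and for good by an absorber that starts at rest. Any nonzero gain $n$ will do.

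Earlier approaches give up one of these features. Banks of linear oscillators imitate a damper approximately and on a finite horizon \cite{FKM,CA,SDD}. Resetting absorbers interrupt the Lagrangian dynamics to prevent the return of energy \cite{Bupp}. Targeted energy transfer in conservative dimers is tuned to selected amplitudes and is recurrent \cite{KAT}, while nonlinear energy sinks use damping to retain what they capture \cite{Vakakis}. Energy routers \cite{DS} modulate the interconnection with velocities. A simple law of that type is $\ddot q+q=-\dot z\dot q$, $\ddot z=\dot q^2$. It conserves energy, but it contracts phase volume as friction does. We know of no earlier result on exact and permanent absorption from all states of a nonlinear plant below an energy bound by a finite Lagrangian absorber.

Several ideas in the construction are borrowed. Measuring into a blank memory and then extracting work is the scheme of a reversible Maxwell demon \cite{Bennett,DJ}. One mass is launched as in a magnetic nozzle. We use the oscillator banks mentioned above, and the dimension count of generic observability \cite{Aeyels,SYC}. Prescribing embedded trajectories and then solving for the force field is the strategy of Tao \cite{Tao} for potential wells. What has to be added is a way to do all this exactly, through the port alone, with no initial energy in the absorber, and for arbitrarily weak disturbances.

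The contributions, under the assumptions above, are: (i) a gyroscopic recorder whose back-reaction is independent of what it records; (ii) an explicit Lagrangian that executes force histories depending on the record; (iii) a necessary and sufficient condition for exact and permanent absorption, with an extension to energy routing (Theorems~\ref{thm:main} and~\ref{thm:route}); and (iv) limits that every absorber of this class obeys (Proposition~\ref{prop:limits}).

\section{Model and Hidden states}
\subsection{Plant and absorber}
Smooth means $C^\infty$. The plant has state $x\in\R^\nu$ and port variables $u,y\in\R^p$:
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad y=h(x):=g(x)^\top\nabla H(x).
\end{equation}
The following holds throughout.

\begin{assumption}\label{ass}
The maps $f,g,H$ are smooth and $\nabla H\cdot f=0$, so that $\dot H=y\cdot u$. The energy $H$ is proper, $H(0)=0<H(x)$ for $x\ne0$, and $\nabla^2H(0)\succ0$. The pair $(A_0,B_0):=(Df(0),g(0))$ is controllable.
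\end{assumption}

The free flow preserves $\{H=0\}$, so $f(0)=0$. Let $P$ denote the first $p$ columns of an identity matrix of the size required by the context, and fix a gain $n\neq0$.

\begin{definition}[Gyroscopic absorber]
A \emph{gyroscopic absorber} with $k\ge p$ masses is given by a smooth map $A:\R^k\to\R^k$ and the Lagrangian $\frac12|\dot z|^2+A(z)\cdot\dot z$. It is connected to \eqref{eq:plant} by
\begin{equation}\label{eq:abs}
\ddot z+G(z)\dot z=nPy,\qquad u=-nP^\top\dot z,
\end{equation}
where $G_{ij}=\partial_jA_i-\partial_iA_j$. It \emph{stops} $x_0$ if the solution with $x(0)=x_0$ and $z(0)=\dot z(0)=0$ satisfies $x(t)=0$ for all $t$ beyond some finite time.
\end{definition}

The total energy $H+\frac12|\dot z|^2$ is conserved, so solutions exist for all time. If the plant is Lagrangian and $y=\dot q_a$ is the velocity of its actuated coordinates, the interconnection amounts to adding $n(P^\top z)\cdot\dot q_a$ to the total Lagrangian, exactly as in \eqref{eq:JL}.

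\subsection{Hidden states}
\begin{definition}[Hidden state]
A state is \emph{hidden} if its free motion ($u=0$) has $y(t)=0$ for all $t\ge0$. The plant is \emph{visible up to $E>0$} if the origin is the only hidden state with $H\le E$.
\end{definition}

This is zero-state observability on a sublevel set. Its link with damping is classical \cite{BIW}.

\begin{proposition}\label{prop:visible}
The plant is visible up to $E$ if and only if the dashpot law $u=-y$ drives all states with $H\le E$ asymptotically to $0$. In that case it is visible up to some $E_1>E$. No gyroscopic absorber stops a nonzero hidden state.
\end{proposition}
\begin{proof}
Visibility implies convergence by LaSalle's principle, since $\dot H=-|y|^2$. The free motion of a hidden state excites neither a dashpot nor an absorber at rest, so it keeps its energy in both cases. Finally, the hidden states with $E\le H\le E+1$ form a compact set. Under visibility it misses $\{H=E\}$, which gives $E_1$.
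\end{proof}

\begin{proposition}[Observability near rest]\label{prop:obs}
There is $\eta>0$ such that smooth plant trajectories on $[0,1]$ with $|x|,|u|<\eta$ have the following properties.
\begin{enumerate}
\item Two of them with equal inputs and outputs coincide.
\item Along any of them, a solution of the variational equation with $\delta u=0$ and $\delta y=0$ vanishes.
\item If $u=y=0$ on an open subinterval, then $x=0$ there.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $M=\nabla^2H(0)$. Then $MA_0+A_0^\top M=0$ and $Dh(0)=B_0^\top M$. Hence $Dh(0)A_0^j=(-1)^j(A_0^jB_0)^\top M$, and the linearisation is observable.

The map $Y:(x(0),u)\mapsto y$ is $C^1$ near the origin, with the supremum norm on $u$ and $y$. Observability gives $\|D_xY(0,0)v\|\ge c|v|$ for some $c>0$. On a small ball, $D_xY$ is within $c/2$ of $D_xY(0,0)$. This proves 1) and 2). The map $(h,L_fh,\dots,L_f^{\nu-1}h)$ has an injective derivative at $0$, so $0$ is an isolated zero of it. This proves 3).
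\end{proof}

We call the plant \emph{uniformly observable} if 1)--3) hold with $\eta=\infty$ (compare \cite{GK}), and we then take $\eta=\infty$. By 3), such a plant is visible up to every energy.

\section{Recording the Plant state}\label{sec:record}
In this section the plant is visible up to $E$, and $E_1>E$ is as in Proposition~\ref{prop:visible}. We build the first part of the absorber. It stores the state of the system in the positions of some masses and leaves those masses at rest.

\subsection{The core system}
Write $z=(b,\theta,r,s)$. We call $b\in\R^m$, with $m\ge p$, the \emph{bank}, $\theta\in\R$ the \emph{flywheel}, and the components of $r$ the \emph{recorders}. The scalar $s$ is a balancing mass.

Let $G_0$ be a skew-symmetric $m\times m$ matrix and let $Q\succeq PP^\top$. Let $\phi\ge0$ be smooth and nonincreasing, with $\phi(\theta)=e^{-\theta}$ for $\theta\le\Theta_2$, where $\Theta_2>0$ is chosen below. Put
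\[
w(b)=\frac{b^\top Qb}{1+b^\top Qb},\qquad \alpha(\theta,b)=\phi(\theta)w(b).
\]
For a smooth vector function $\Psi(\theta,b)$ with $|\Psi|\le\frac12$, consider
\begin{multline}\label{eq:L0}
L_0=\tfrac12|\dot z|^2+\tfrac12(G_0b)\cdot\dot b\\
-\alpha\Big(\Psi\cdot\dot r+\sqrt{1-|\Psi|^2}\;\dot s\Big).
\end{multline}

\begin{proposition}[Launch]\label{prop:core}
If the absorber \eqref{eq:L0} starts at $z=\dot z=0$, then
\begin{equation}\label{eq:rdot}
\dot r=\alpha\Psi,\qquad \dot s=\alpha\sqrt{1-|\Psi|^2}.
\end{equation}
The other variables obey the \emph{core system}
\begin{equation}\label{eq:core}
\begin{cases}
\dot x=f(x)-ng(x)P^\top\dot b,\\
\ddot b+G_0\dot b=nPy-\phi^2w\nabla w,\\
\ddot\theta=-\phi\phi'w^2,
\end{cases}
\end{equation}
which does not involve $\Psi$ and conserves the energy $H+\frac12(|\dot b|^2+\dot\theta^2+\alpha^2)$. If $x_0$ is not hidden, then $\theta\to\infty$, and $\dot\theta>0$ whenever $\theta>0$.
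\end{proposition}
\begin{proof}
The coordinates $r,s$ are cyclic, and their momenta vanish initially because $\alpha(0,0)=0$. This gives \eqref{eq:rdot}. Let $a=\alpha(\Psi,\sqrt{1-|\Psi|^2})$. The last term of \eqref{eq:L0} exerts on $(b,\theta)$ the force
\[
-(Da)^\top(\dot r,\dot s)=-(Da)^\top a=-\nabla\tfrac12\alpha^2,
\]
which yields \eqref{eq:core} and its energy.

Since $\ddot\theta\ge0$, the last claim can fail only if $\theta\equiv0$. In that case $w\equiv0$, so $P^\top b\equiv0$ and $u\equiv0$. Then $H$ is constant, and conservation of energy forces $\dot b\equiv0$. The bank equation gives $y\equiv0$, so $x_0$ is hidden.
\end{proof}

Thus even the weakest disturbance launches the flywheel, and its position can serve as a clock. Moreover, the function $\Psi$ that decides what is recorded can be chosen afterwards, without changing the motion being recorded.

\subsection{A quiet window}
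Proposition~\ref{prop:obs} applies only near rest. The task of the bank is to bring the plant there for a while.

\begin{proposition}\label{prop:quiet}
There are $m$, $G_0$, $Q\succ0$ and $\Theta_1>0$ with the following property, where $\Theta_2:=\Theta_1+\sqrt{2E_1}$. Whenever $0<H(x_0)\le E$, we have $|x|,|u|<\eta$ on the closed unit time interval that begins when $\theta=\Theta_1$. For a uniformly observable plant one can take $m=p$.
\end{proposition}
\begin{proof}
If $\eta=\infty$, take $m=p$, $G_0=0$, $Q=I$ and $\Theta_1=1$. Otherwise let $\zeta=P^\top b$, and choose $\epsilon\in(0,E)$ such that $H+\frac12|\dot\zeta|^2\le\epsilon$ implies $|x|,|n\dot\zeta|<\eta$. By conservation of energy, only initial states in the compact set $K=\{\epsilon\le H\le E\}$ need attention.

Since $\dot\theta\le\sqrt{2E}$, the values of $\phi$ beyond $\Theta_2$ do not affect the claim. We may therefore take $\phi=e^{-\theta}$ everywhere. We first take $Q=PP^\top$, so that $w$ depends only on $\zeta$.

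\emph{1) A damped comparison system:} Replace the bank equation in \eqref{eq:core} by
\begin{equation}\label{eq:damped}
\ddot\zeta+\dot\zeta=ny-e^{-2\theta}w\nabla w.
\end{equation}
If $\theta\equiv0$, then $\zeta$, $u$ and $y$ vanish. So, as before, $\theta\to\infty$ for $x_0\in K$. Let $W=H+\frac12(|\dot\zeta|^2+\alpha^2)$. The derivative of $W+\frac12\dot\theta^2$ is $-|\dot\zeta|^2$, and $\dot\theta^2$ is nondecreasing. Hence $W$ is nonincreasing.

Both $\alpha$ and the last term of \eqref{eq:damped} tend to zero. Every limit of time translates of $(x,\dot\zeta)$ therefore solves the equations without that term, and has constant energy. Such a solution has $\dot\zeta=0$ and $y=0$, so it vanishes by visibility. Thus $W\to0$.

By monotonicity and compactness, both $W\to0$ and $\theta\to\infty$ are uniform on $K$. Choose $T_1>0$ with $W<\epsilon/2$ for $t\ge T_1$. Put $\Theta_1=\sqrt{2E}\,T_1$, and choose $T_2$ with $\theta(T_2)>\Theta_1+1$ on $K$.

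\emph{2) Replacing the damper by a bank:} For $t\ge0$,
\[
e^{-t}=\frac2\pi\int_0^\infty\frac{\cos\omega t}{1+\omega^2}\,d\omega .
\]
On $[0,T_2+1]$ this is a uniform limit of finite convex combinations $\kappa(t)$ of cosines. Each such $\kappa$ equals $e_1^\top e^{-St}e_1$ for a skew-symmetric $S$, obtained from planar rotation blocks by an orthogonal change of basis. With $G_0=S\otimes I_p$, the bank equation gives
\[
\dot\zeta=\kappa*\big(ny-e^{-2\theta}w\nabla w\big).
\]
Equation \eqref{eq:damped} is the same relation with kernel $e^{-t}$. The energy bounds keep $(x,\zeta,\dot\zeta,\theta,\dot\theta)$ in a fixed compact set on $[0,T_2+1]$. By Gronwall's inequality, these variables converge to those of the comparison system as $\kappa\to e^{-t}$, uniformly on $K$.

Fix a bank for which, on $K$, we have $H+\frac12|\dot\zeta|^2<\epsilon$ on $[T_1,T_2+1]$ and $\theta(T_2)>\Theta_1$. These strict inequalities persist when a small positive multiple of $I$ is added to $Q$. Since $\theta(t)\le\sqrt{2E}\,t$, the level $\Theta_1$ is crossed in $[T_1,T_2]$. This proves the claim.
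\end{proof}

Fix these data, and let $\phi$ vanish for $\theta\ge\Theta_3:=\Theta_2+1$.

\subsection{Reading the state from the recorders}
A \emph{label} is a value $\ell=(x,b,\dot b,\dot\theta)\in\R^d$, with $d=\nu+2m+1$, of the core state at $\theta=\Theta_1$. Measure time from that instant. Let $\mathcal S$ be the open set of labels such that
\begin{itemize}
\item $\dot\theta>0$, $(x,b,\dot b)\ne0$, and the energy is less than $E_1$;
\item the core trajectory has $|x|,|u|<\eta$ for $t\in[0,1]$.
\end{itemize}
Let $\mathcal B$ be the set of labels that actually arise from initial states with $0<H(x_0)\le E$. The set $\{x=0,\ b=\dot b=0\}$ is invariant for \eqref{eq:core} in both time directions, so Proposition~\ref{prop:quiet} gives $\mathcal B\subset\mathcal S$. The label depends continuously on $x_0$, because the crossing is transversal.

For a smooth function $\psi(\theta,b)$ that vanishes for $\theta\notin(\Theta_1,\Theta_2)$, define
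\[
R_\psi(\ell)=\int_0^\infty\alpha\psi\,dt
\]
along the core trajectory with label $\ell$. This is smooth on $\mathcal S$ and linear in $\psi$. If $\Psi$ is of this type, then by \eqref{eq:rdot} the recorders come to rest at $r=R_\Psi(\ell)$.

\begin{proposition}[Exact record]\label{prop:record}
There is such a $\Psi$, with $2d+2$ components and $|\Psi|\le\frac12$, for which the following holds. The set $\mathcal C=R_\Psi(\mathcal B)$ is a relatively closed subset of the half-space $\mathbb H=\{r:r_0>0\}$. There are an open set $\mathcal U$ with $\mathcal C\subset\mathcal U\subset\mathbb H$ and a smooth map $\pi:\mathcal U\to\mathcal S$ such that
\[
\pi(R_\Psi(\ell))=\ell\qquad\text{for all }\ell\in\mathcal B.
\]
\end{proposition}
\begin{proof}
\emph{1) The functions $R_\psi$ separate points and tangent vectors:} For $\ell\in\mathcal S$, write $b$ and $\dot\theta$ as functions $b_\ell(\theta)$ and $\sigma_\ell(\theta)$. With $\mu_\ell=\alpha(\theta,b_\ell)/\sigma_\ell$,
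\[
R_\psi(\ell)=\int_{\Theta_1}^{\Theta_2}\psi(\theta,b_\ell(\theta))\,\mu_\ell(\theta)\,d\theta .
\]
Let $J\subset[\Theta_1,\Theta_2)$ be the interval traversed during $t\in[0,1]$. If $b$ vanished on an open subinterval of $[0,1]$, then so would $u$ and $y$, and hence $x$ by Proposition~\ref{prop:obs}. The trajectory would lie in the invariant set excluded from $\mathcal S$. As $Q\succ0$, it follows that $\mu_\ell>0$ on a dense subset of $J$.

Suppose that $R_\psi(\ell)=R_\psi(\ell')$ for all compactly supported $\psi$. Test with $\chi(\theta)$ and $\chi(\theta)b_i$, cut off for large $|b|$, where $\chi\in C_c^\infty(\Theta_1,\Theta_2)$ is arbitrary. We get $\mu_\ell=\mu_{\ell'}$ and $\mu_\ell b_\ell=\mu_{\ell'}b_{\ell'}$. By density, $b_\ell=b_{\ell'}$ and then $\sigma_\ell=\sigma_{\ell'}$ on $J$. The two trajectories therefore share $\theta(t)$ and $b(t)$ on $[0,1]$. By \eqref{eq:core} they share $u$ and $y$, and Proposition~\ref{prop:obs} gives $\ell=\ell'$.

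Suppose next that $DR_\psi(\ell)\,\delta\ell=0$ for all such $\psi$. The same tests give $\delta\mu=0$ and $\mu_\ell\,\delta b=0$. Hence $\delta b=0$ and $\delta\sigma=0$ on $J$. The variations of $\theta(t)$, $b(t)$, $u(t)$ and $y(t)$ then vanish on $[0,1]$, and Proposition~\ref{prop:obs} gives $\delta\ell=0$.

\emph{2) Reduction to $2d+1$ functions:} By Part 1 there is a sequence of compactly supported $\psi_j$ such that the open subsets
\begin{align*}
O_j&=\{(\ell,\ell'):R_{\psi_j}(\ell)\ne R_{\psi_j}(\ell')\},\\
O_j'&=\{(\ell,v):DR_{\psi_j}(\ell)v\ne0\}
\end{align*}
of $\R^{2d}$ cover all pairs of distinct labels in $\mathcal S$ and all nonzero tangent vectors, respectively. Rescale so that $\|\psi_j\|_{C^j}\le2^{-j}$. For $1\le i\le2d+1$ let $\psi^i=\sum_jc_j^i\psi_j$, with independent coefficients uniform on $[-1,1]$. These functions are smooth and bounded by $1$.

Fix $j$, and fix all coefficients except $c_j=(c^i_j)_i\in\R^{2d+1}$. For $(\ell,\ell')\in O_j$, the equations $R_{\psi^i}(\ell)=R_{\psi^i}(\ell')$ determine $c_j$ as a smooth function of $(\ell,\ell')$. The image of this function is a null set, because $O_j$ has dimension $2d$. The same argument applies to the equations $DR_{\psi^i}(\ell)v=0$ on $O'_j$. By Fubini's theorem and a countable union, $(R_{\psi^i})_i$ is almost surely an injective immersion of $\mathcal S$. Fix such coefficients.

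\emph{3) Control of small energies:} Add $\psi^0=\chi_0(\theta)w(b)$, where $0\le\chi_0\le1$ is smooth and positive exactly on $(\Theta_1,\Theta_2)$. There $\ddot\theta=e^{-2\theta}w^2$, so for $\ell\in\mathcal B$
\begin{equation}\label{eq:proper}
0<R_{\psi^0}(\ell)\le e^{\Theta_2}\!\int_0^\infty\ddot\theta\,dt\le e^{\Theta_2}\sqrt{2H(x_0)}.
\end{equation}
Let $\Psi=(\psi^0,\dots,\psi^{2d+1})/(2\sqrt{2d+2})$. By \eqref{eq:proper}, the initial states whose record lies in a given compact subset of $\mathbb H$ form a compact set. Hence $R_\Psi:\mathcal B\to\mathbb H$ is proper. Being injective, it is a homeomorphism onto a closed subset $\mathcal C$ of $\mathbb H$.

Near each point of $\mathcal B$, the immersion $R_\Psi$ has a smooth local left inverse. By the homeomorphism property, we can shrink its domain so that it agrees with $(R_\Psi|_{\mathcal B})^{-1}$ at all points of $\mathcal C$ in that domain. A partition of unity combines these $\R^d$-valued maps into $\pi$. Take $\mathcal U=\mathbb H\cap\pi^{-1}(\mathcal S)$.
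\end{proof}

\begin{remark}
It matters that we recover the label rather than $x_0$. Where $h(x_0)=0$, the closed-loop flow is tangent to the set of initial conditions, so $x_0\mapsto\ell$ is not an immersion. Working in the open set $\mathcal S$ avoids these singularities.
\end{remark}

\section{Controller design}
We keep the setting of Section~\ref{sec:record} and design the absorber in the region $\theta>\Theta_3$. For $r\in\mathcal U$, follow the core trajectory with label $\pi(r)$ until $\theta=\Theta_3$, and reset time to zero there. Denote its energy by $E_r<E_1$ and its flywheel speed by $\sigma_r>0$. These quantities and its state depend smoothly on $r$. Continue it by
\begin{equation}\label{eq:plan}
\begin{cases}
\dot x=f(x)-ng(x)P^\top\dot b,\\
\ddot b+G_0\dot b=nPy+F(t,r),
\end{cases}
\end{equation}
where $F$ is a force that we wish to apply. The energy $\En=H+\frac12|\dot b|^2$ satisfies $\dot\En=F\cdot\dot b$ and $\En(0)=E_r-\frac12\sigma_r^2$.

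\begin{definition}[Plan]
A \emph{plan} is a smooth $F:[0,\infty)\times\mathcal U\to\R^m$ such that, for each $r$,
\[
F=0\ \text{ for }t\le t_0(r):=\frac1{\sigma_rr_0},\qquad \sup_{t\ge0}\En(t)<E_r.
\]
\end{definition}

\begin{proposition}[Every plan is gyroscopic]\label{prop:realise}
For every plan there is a gyroscopic absorber with $2\nu+5m+6$ masses with the following property. If $0<H(x_0)\le E$, the closed loop follows \eqref{eq:rdot}--\eqref{eq:core} until $\theta=\Theta_3$. From then on it follows \eqref{eq:plan} with $r=R_\Psi(\ell)$, while $r$ and $s$ stay at rest.
\end{proposition}
\begin{proof}
Along the solution of \eqref{eq:plan}, define $\theta$ by $\theta(0)=\Theta_3$ and
\begin{equation}\label{eq:clock}
\dot\theta=\sqrt{2(E_r-\En)}.
\end{equation}
For each $r$, this speed is bounded above and bounded away from zero. We can therefore write $b$ and $F/\dot\theta$ as smooth functions of $(\theta,r)\in[\Theta_3,\infty)\times\mathcal U$. Call the first one $X(\theta,r)$.

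Choose a smooth function $\rho$ on $\mathbb H$ that equals $1$ on $\mathcal C$ and whose support, taken in $\mathbb H$, lies in $\mathcal U$. Set
\[
\beta=\rho(r)\frac{F}{\dot\theta},\qquad
\gamma(\theta,r)=-\int_{\Theta_3}^{\theta}(\partial_rX)^\top\beta\,d\theta',
\]
and define
\begin{equation}\label{eq:L}
L=L_0+\beta\cdot(b-X)\,\dot\theta+\gamma\cdot\dot r .
\end{equation}
While $F=0$ we have $\dot\theta=\sigma_r$. Hence the new terms vanish outside
\[
\{r\in\operatorname{supp}\rho,\ \ \theta\ge\Theta_3+1/r_0\}.
\]
This set is closed in the whole configuration space, because $1/r_0\to\infty$ at the boundary of $\mathbb H$. Extension by zero is therefore smooth. The new terms are linear in the velocities, so \eqref{eq:L} is a gyroscopic absorber. It has $m+1+(2d+2)+1=2\nu+5m+6$ masses.

The motion is unchanged until $\theta=\Theta_3$. At that time $r\in\mathcal C$, $\pi(r)$ is the true label, and $\dot r$ and $\dot s$ vanish. We check that the proposed continuation, on which $b=X$, $\dot r=0$, $\rho=1$ and $\alpha=0$, solves the equations of motion.
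\begin{itemize}
\item The equation for $b$ gains the force $\beta\dot\theta=F$, as in \eqref{eq:plan}.
\item The equation for $r$ reads $\partial_\theta\gamma\,\dot\theta=-(\partial_rX)^\top\beta\,\dot\theta$. It holds by the choice of $\gamma$.
\item The equation for $\theta$ reads $\ddot\theta=-\beta\cdot\partial_\theta X\,\dot\theta=-F\cdot\dot b/\dot\theta$. This is the derivative of \eqref{eq:clock}.
\item The equation for $s$ reads $\ddot s=0$.
\end{itemize}
Uniqueness of solutions completes the proof.
\end{proof}

The term $\gamma\cdot\dot r$ cancels the force that reading the record would otherwise exert on the recorders. The waiting time $t_0$ moves the treatment of weak disturbances far along the flywheel axis. This is why one smooth coupling works without a lower energy threshold.

\begin{theorem}[Exact and permanent absorption]\label{thm:main}
Let the plant satisfy Assumption~\ref{ass}, and fix $n\ne0$ and $E>0$. The following are equivalent.
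\begin{enumerate}
\item The plant is visible up to $E$.
\item The dashpot law $u=-y$ drives every state with $H\le E$ asymptotically to $0$.
\item There is a gyroscopic absorber that stops every state with $H\le E$.
\end{enumerate}
The absorber in 3) can be chosen so that, after a finite time depending on $x_0$, one designated mass moves at speed $\sqrt{2H(x_0)}$ and all others are at rest. If the plant is uniformly observable, $2\nu+5p+6$ masses suffice.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:visible}, \ref{prop:quiet} and~\ref{prop:realise}, it remains to show that visibility yields a plan that brings $(x,\dot b)$ to zero in finite time and leaves it there. The final speed then follows from conservation of energy. The state $x_0=0$ is an equilibrium.

\emph{1) A terminal manoeuvre:} Put $F=-\dot b+\upsilon$ in \eqref{eq:plan}. The linearisation at $(x,\dot b)=0$ is controllable, because $\upsilon$ actuates $\dot b$ fully and $(A_0,B_0)$ is controllable. Choose inputs $\upsilon_1,\dots,\upsilon_{\nu+m}\in C_c^\infty((0,1);\R^m)$ whose linearised responses at time $1$ form a basis.

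The implicit function theorem gives coefficients $c_i$, smooth in the initial state and zero at the origin, such that $\upsilon=\sum c_i\upsilon_i$ steers the nonlinear system to zero at time $1$. Since $\En$ has a nondegenerate minimum, there are $\epsilon_1,C>0$ with the following property. If the initial energy $\En_0$ is less than $\epsilon_1$, the manoeuvre is defined and keeps $\En\le C\En_0$.

\emph{2) The approach:} Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Under $F=-\chi(t-t_0(r))\dot b$, the energy $\En$ is nonincreasing. It tends to zero by LaSalle's principle, since $\dot b\equiv0$ implies $u=y=0$ and the plant is visible up to $E_1$.

For each $r$, the times $t_1>t_0(r)+1$ with
\[
\En(t_1)<\min(\epsilon_1,E_r/C)
\]
form a half-line, and each such time also works for nearby $r$. A partition of unity therefore gives a smooth choice $t_1(r)$. Add the terminal input, shifted to start at $t_1(r)$.

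The resulting force, evaluated along the solution, is smooth in $(t,r)$. We have $\En\le E_r-\frac12\sigma_r^2$ before $t_1$, $\En\le C\En(t_1)<E_r$ during the manoeuvre, and $\En=0$ afterwards. So it is a plan of the required kind.
\end{proof}

Where \eqref{eq:JL} needs an arithmetic condition on the gain, the larger class of absorbers needs only visibility. Poincar\'e recurrence does not apply, since the flywheel coordinate is unbounded. The stored energy can also be sent on to a chosen destination.

\begin{theorem}[Routing]\label{thm:route}
Let the plant satisfy Assumption~\ref{ass} and be visible up to $E$. Let $\Phi:(0,\infty)\to\R^\nu$ be smooth, with $H(\Phi(a))<a$ for all $a$. Then there is a gyroscopic absorber, with as many masses as the one constructed for Theorem~\ref{thm:main}, with the following property. If it starts at $z=\dot z=0$ and $0<H(x_0)\le E$, then for some $T$ depending on $x_0$,
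\[
x(T)=\Phi(H(x_0)),\qquad u(t)=0\quad\text{for all }t\ge T.
\]
\end{theorem}
\begin{proof}
We design the second half of the plan in reverse time $\tau\in\R$. With $\chi=\chi(\tau)$ as above, solve
\[
x'=-f(x)+n\chi\, g(x)P^\top v,\qquad v'=-n\chi Ph(x)-v,
\]
from $(x,v)(0)=(\Phi(E_r),0)$. Then $v=0$ for $\tau\le0$, and the derivative of $H+\frac12|v|^2$ is $-|v|^2$. By LaSalle's principle and visibility, this energy tends to zero. As in the previous proof, a terminal input added to the equation for $v$ at a time depending smoothly on $r$ brings $(x,v)$ exactly to zero. It can be timed so that the supremum of the energy is less than $E_r$.

Reverse time and put $\dot b=\chi v$. This gives a solution of the first equation of \eqref{eq:plan} that starts at rest, reaches $\Phi(E_r)$, and has $\dot b=0$ from then on. Since $|\dot b|\le|v|$, it has $\sup\En<E_r$. Append it to the motion of Theorem~\ref{thm:main} after a unit interval of rest, and define $F$ by the second equation of \eqref{eq:plan}. This is a plan, and Proposition~\ref{prop:realise} applies.
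\end{proof}

The construction uses cut-off functions, long waiting times, several masses and an exact initial condition. Each of these is unavoidable in the following sense.

\begin{proposition}[Limits]\label{prop:limits}
Under Assumption~\ref{ass}, every gyroscopic absorber has the following properties.
\begin{enumerate}
\item If it stops a nonzero state, then $G$ is not real analytic. In particular, $G$ is not constant.
\item Along any sequence of nonzero stopped states tending to $0$, the stopping times tend to infinity.
\item If it stops all states with $H\le E$, then $2k\ge\nu+1$.
\item The closed-loop states $(x,z,\dot z)$ from which $x$ eventually vanishes identically form a null set.
\end{enumerate}
\end{proposition}
\begin{proof}
1) After stopping, $\ddot z+G(z)\dot z=0$ and $g(0)P^\top\dot z=0$. Extend $z$ backwards by the first equation. If $G$ is analytic, the second identity persists, so the extension solves the closed loop with $x\equiv0$. Uniqueness gives $x_0=0$.

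2) Suppose that the times are bounded by $T$ along a subsequence. Along a further subsequence, $(x,\dot z)/|x_0|$ converges locally uniformly to a solution of the linearised closed loop. Its $x$-component is analytic in time, nonzero at $t=0$ and zero for $t\ge T$, which is impossible.

3) The open set $\{H<E,\ h\ne0\}$ is nonempty. By Baire's theorem, it has a nonempty open subset that is stopped by a common time $T$. On this subset $\ddot z(0)\ne0$, so the map from $(t,x_0)$ to the closed-loop state has rank $\nu+1$ at $t=0$. The flow preserves this rank. For $t>T$, the image lies in the $2k$-dimensional subspace $\{x=0\}$.

4) These states lie in the union of the preimages of $\{x=0\}$ under the flow maps at positive integer times, and those maps are diffeomorphisms.
\end{proof}

\section{Examples}
In both cases below, $n\ne0$ and $E>0$ are arbitrary.

\subsection{Case A - Absorption through one actuation point}
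Consider a chain of $N$ masses $m_i>0$ attached to a wall, with
\[
H=\sum_{i=1}^N\Big(\tfrac12m_i\dot q_i^2+V_i(q_i-q_{i-1})\Big),\qquad q_0=0.
\]
The springs are smooth, with $V_i(0)=V_i'(0)=0$ and $V_i''>0$. This includes hardening Duffing and Toda springs. The force $u$ acts on the last mass, and $y=\dot q_N$.

The identity $V_N'(q_N-q_{N-1})=u-m_N\dot y$ determines the last elongation. Its derivative determines $\dot q_{N-1}$, and the next equation of motion determines the next elongation. Continuing to the wall recovers the whole state. Since $V_i''>0$, the same recursion applies to variations. The chain is therefore uniformly observable. Its linearisation is observable, and hence controllable by the identity in the proof of Proposition~\ref{prop:obs}.

By Theorem~\ref{thm:main}, $4N+11$ free masses attached at the tip stop every motion of the chain with energy at most $E$. By Proposition~\ref{prop:limits}, at least $N+1$ are needed. For $N=1$, fifteen masses stop the host of \eqref{eq:JL} from every such state, whether or not $n$ is resonant for \eqref{eq:JL}.

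\subsection{Case B - Containment in a chosen subsystem}
Let the plant consist of two uncoupled oscillators $\ddot q_i+q_i=u_i$, with $y_i=\dot q_i$. It is uniformly observable, with $\nu=4$ and $p=2$. Fix $\lambda\in(0,1)$, and let $\Phi(a)$ be the state with $\dot q_2=\sqrt{2\lambda a}$ and all other components zero.

Theorem~\ref{thm:route} gives an absorber with $24$ masses. After a finite time, the first oscillator is exactly at rest and the second moves on the circle of radius $\sqrt{2\lambda H(x_0)}$ in its phase plane. From then on, the inscribed radius of \cite{JL} is zero for the first subsystem. For the second it is $\sqrt\lambda$ times the largest value that conservation of energy allows.

\section{Conclusions}
For known lossless plants satisfying Assumption~\ref{ass}, and below any given energy bound, a finite gyroscopic absorber that starts at rest can do exactly and in finite time what dashpots do asymptotically. For uniformly observable plants, the number of masses is linear in the numbers of states and ports, and linear growth in the number of states is necessary.

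This is an existence result. The absorber is designed for one plant and one disturbance event, and we give no upper bounds on its coupling strength or stopping time. It remains open whether a single absorber can cover all energies, and what the least number of masses is.

\end{document}
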